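# ON THE DEPENDENCE OF THE HOMOGENEOUS SELF-DUAL MODEL ON ITS STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The homogeneous self-dual (HSD) model for conic optimization is built from a starting point chosen by the user. We ask how much this choice can matter. For every instance and every logarithmically homogeneous self-concordant barrier, the central paths from two centered starting points at Thompson distance $\delta_0$ stay within distance $\min\{2\nu\delta_0,\ \delta_0+\ln 4\nu\}$ of each other, where $\nu-1$ is the barrier parameter. The underlying inequality is asymptotically sharp. For feasible primal-dual pairs and barriers with semialgebraic gradient, as in semidefinite optimization, we then determine which objective values these paths can report. Either all centered starting points give one value with zero gap, or the reported values fill an open interval inside the duality gap. In the second case the limiting dual value exceeds the limiting primal value by a positive amount that is at most $3-2\sqrt2$ times the duality gap, and this constant is attained. A standard stopping rule accepts these answers at every tolerance.

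**AMS Subject Classification:** 90C22, 90C25, 90C31, 90C46, 90C51

**Keywords:** Conic Optimization, Self-Dual Embedding, Central Path, Thompson Metric, Duality Gap, Stopping Rule

## 1 Preliminaries

We study the conic pair

$$P:\quad \mathrm{VAL}_P:=\inf\{c^Tx : Ax=b,\ x\in C\},$$

$$D:\quad \mathrm{VAL}_D:=\sup\{b^Ty : A^Ty+z=c,\ z\in C^*\},$$

where $C^*$ is the dual of the cone $C\subset\mathbb R^n$. The following is in force throughout.

**Assumption A:** $C$ is a closed, convex, pointed cone with nonempty interior, and $F$ is a logarithmically homogeneous self-concordant barrier for $C$ with parameter $\nu-1$.

Choose $x^0\in\operatorname{int}C$, $z^0\in\operatorname{int}C^*$, $\tau^0,\kappa^0>0$, and any $y^0$. A common positive rescaling of these values only rescales the model, so we always normalize $(z^0)^Tx^0+\kappa^0\tau^0=\nu$. The HSD model of Ye, Todd, and Mizuno [20] is

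$$
\begin{array}{rll}
H:\quad \min & \nu\theta\\
\text{s.t.} & Ax-b\tau+\bar b\theta&=0\\
&-A^Ty+c\tau+\bar c\theta-z&=0\\
&b^Ty-c^Tx+\bar g\theta-\kappa&=0\\
&\bar b^Ty+\bar c^Tx+\bar g\tau&=\nu\\
&x\in C,\ z\in C^*,\ \tau,\kappa\ge0,
\end{array}
$$

where

$$\bar b=b\tau^0-Ax^0,\qquad \bar c=A^Ty^0+z^0-c\tau^0,\qquad \bar g=c^Tx^0-b^Ty^0+\kappa^0 .$$

Write $u=(x,\tau)$, $s=(z,\kappa)$, and $v=(u,s)$. These lie in $K:=C\times\mathbb R_+$, $K^*$, and $K_H:=K\times K^*$, respectively. The barrier $G(u):=F(x)-\ln\tau$ has parameter $\nu$.

A starting point $v^0$ is *centered* if $s^0=-G'(u^0)$. In linear optimization with the logarithmic barrier this means $x_j^0z_j^0=\tau^0\kappa^0=1$. For a centered starting point and each $\theta\in(0,1]$, there is exactly one $v=v(\theta)$ that is feasible for $H$ at level $\theta$ and satisfies

$$s=-\theta G'(u).\tag{1}$$

This is the *central path*; see [10], [15]. An interior-point method follows it and reports the *trial solution* $(\bar x,\bar y,\bar z):=(x,y,z)/\tau$.

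Freund [6] attached a pair of norms to the starting point. He showed that in the first of them the largest $\varepsilon$-optimal solution of $H$ has size $R^H_\varepsilon=\nu+\varepsilon$ for every instance, and he suggested tuning the starting point to shorten the solution time. This leads to a question: *how much can a change of starting point change what the model does?*

Freund's second norm induces a distance $d$ on $\operatorname{int}K_H$, the Thompson metric. Let two centered starting points be at distance $\delta_0$, and let their central paths be at distance $\delta$ when the objective value of $H$ is $\varepsilon$. Our first main result, Theorem 3.1, is

$$\sinh(\delta-\delta_0/2)\le(2R^H_\varepsilon-1)\sinh(\delta_0/2).$$

In particular, $R^H_\varepsilon$ is a Lipschitz constant for the path as a function of its starting point, and large distances grow by at most the additive constant $\ln4\nu$. No feasibility or conditioning assumption is needed.

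Our second main result, Theorem 4.1, concerns the answer that is reported when $P$ and $D$ are feasible and $F'$ is semialgebraic. It identifies the set of limiting objective values over all centered starting points. The limits depend on the starting point exactly when the limiting trial gap $c^T\bar x-b^T\bar y$ is negative. Theorem 4.2 gives the corresponding law for the stopping rule studied in [6].

Work on starting points for $H$ has mostly concerned warm starts and their worst-case iteration bounds [14], [3]. Cummins, Santamaria, and O'Donoghue [4] point out that the path depends on its starting point, and remove the dependence by using a different path. For perturbations of the right-hand side, Sturm and Zhang [16] obtain instance-dependent Lipschitz constants under strict feasibility and strict complementarity. Our proof of Theorem 3.1 starts from the orthogonality identity of [20], [6]. Permenter [11] uses such an identity to compute a divergence between two points of one central path, and we apply the same idea to two different paths.

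For problems with a duality gap, Luo, Sturm, and Zhang [7] showed that the trial residuals vanish and that the limiting objective values are no worse than the optimal ones. The use of $\kappa/\tau$ as an indicator of ill-posedness appears in [7] and [5], and [12] extracts facial reduction certificates from the model. The work closest to Section 4 is that of Tsuchiya, Lourenço, Muramatsu, and Okuno [18], [19]. They show that certain infeasible interior-point methods, without the embedding, produce a single limiting value in $[\mathrm{VAL}_D,\mathrm{VAL}_P]$, and they study its dependence on the relative size of the primal and dual perturbations. We borrow from them the use of semialgebraic geometry and the idea of scaling the two sides against each other.

Section 2 introduces the metric. Section 3 proves the sensitivity bound, and Section 4 treats reported values and the stopping rule. Section 5 lists open questions. The appendices contain the examples.

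## 2 A Metric Induced by the Starting-Point Norms

We write $h\preceq h'$ when $h'-h$ belongs to the relevant cone. For $v\in\operatorname{int}K_H$, the second norm of [6] is

$$\|h\|_*^v:=\min\{\alpha:-\alpha v\preceq h\preceq\alpha v\}.$$

Measuring the difference of two points in the norm of each gives

$$d(v,\hat v):=\ln\left(1+\max\{\|\hat v-v\|_*^{v},\|\hat v-v\|_*^{\hat v}\}\right)=\ln\min\{\Lambda:\ \hat v\preceq\Lambda v,\ v\preceq\Lambda\hat v\}.$$

This is the metric of Thompson [17]. On an orthant it equals $\max_j|\ln(\hat v_j/v_j)|$.

We will also use the symmetric bilinear form

$$\langle v,\hat v\rangle:=s^T\hat u+\hat s^Tu,$$

which is nonnegative for $v,\hat v\in K_H$. The following facts hold for any barrier of the kind in Assumption A. We state them for $G$, with $\|h\|_u:=(h^TG''(u)h)^{1/2}$.

**Lemma 2.1** *([9, Chapter 2], [8, Chapter 4]) Let $u,\hat u\in\operatorname{int}K$ and $\mu>0$.*

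- *(i) $G'(\mu u)=G'(u)/\mu$ and $-G'(u)^Tu=\nu$. The conjugate barrier $G_*$ is a barrier of the same kind for $K^*$, and $s=-\mu G'(u)$ if and only if $u=-\mu G_*'(s)$.*
- *(ii) $h\preceq\|h\|_u\,u$ for every $h$.*
- *(iii) $(G'(\hat u)-G'(u))^T(\hat u-u)\ge r^2/(1+r)$, where $r=\|\hat u-u\|_u$.*
- *(iv) If $h\in K$, then $\|h\|_u\le-G'(u)^Th$, and hence $h\preceq(-G'(u)^Th)\,u$.* ∎

**Proposition 2.1** *Suppose that $v$ and $\hat v$ satisfy (1) with the same $\theta$, and let $\Lambda=e^{d(v,\hat v)}$. Then*

$$\frac{\langle v,\hat v\rangle}{\theta}\ge2\nu+\frac{(\Lambda-1)^2}{\Lambda}.$$

**Proof:** By Lemma 2.1(i),

$$\frac{\langle v,\hat v\rangle}{\theta}-2\nu=\frac{(s-\hat s)^T(\hat u-u)}{\theta}=(G'(\hat u)-G'(u))^T(\hat u-u)=(G_*'(\hat s)-G_*'(s))^T(\hat s-s).$$

Let $r$ be the largest of $\|\hat u-u\|_u$, $\|\hat u-u\|_{\hat u}$, $\|\hat s-s\|_s$, and $\|\hat s-s\|_{\hat s}$, the last two being defined by $G_*$. By (iii), the displayed quantity is at least $r^2/(1+r)$. By (ii), $\Lambda-1\le r$. The result follows because $r^2/(1+r)$ is increasing for $r\ge0$. ∎

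## 3 Sensitivity of the HSD Model to its Starting Point

Let $L$ be the subspace of those $v$ for which some $y$ satisfies

$$Ax=b\tau,\qquad z=c\tau-A^Ty,\qquad\kappa=b^Ty-c^Tx.$$

It does not depend on the starting point. Substitution shows that

$$z^T\hat x=\tau c^T\hat x-\hat\tau b^Ty\quad\text{and}\quad\langle v,\hat v\rangle=0\qquad\text{for all }v,\hat v\in L.\tag{2}$$

**Lemma 3.1** *([20], [6]) A point $v\in K_H$ is feasible for $H$ at level $\theta>0$ if and only if $v-\theta v^0\in L$ and $s^Tu=\nu\theta$. In that case, with $\varepsilon=\nu\theta$,*

$$\langle v,v^0\rangle=\nu(1+\theta)=R^H_\varepsilon.\tag{3}$$

**Proof:** The first three equations of $H$ say that $v-\theta v^0\in L$, with multiplier $y-\theta y^0$. They imply $s^Tu=\theta(\bar b^Ty+\bar c^Tx+\bar g\tau)$, so the fourth equation becomes $s^Tu=\nu\theta$. Expanding $\langle v-\theta v^0,v-\theta v^0\rangle=0$ gives (3). ∎

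Let $\hat H$ be the model of the same instance built from a second starting point $\hat v^0$. If $v$ and $\hat v$ are feasible for $H$ and $\hat H$ at the same level $\theta$, then $\langle v-\theta v^0,\hat v-\theta\hat v^0\rangle=0$. Equivalently,

$$\frac{\langle v,\hat v\rangle}{\theta}+\theta\langle v^0,\hat v^0\rangle=\langle v,\hat v^0\rangle+\langle\hat v,v^0\rangle.\tag{4}$$

We can now state the sensitivity bound.

**Theorem 3.1** *Let $v^0$ and $\hat v^0$ be centered starting points for an arbitrary instance, and let $\theta\in(0,1]$. Put $\delta_0=d(v^0,\hat v^0)$, $\delta=d(v(\theta),\hat v(\theta))$, and $R=\nu(1+\theta)$. Then*

$$\sinh(\delta-\delta_0/2)\le(2R-1)\sinh(\delta_0/2).\tag{5}$$

*Consequently,*

$$\delta\le\min\{R\,\delta_0,\ \ \delta_0+\ln(2R-1)\}.\tag{6}$$

**Proof:** Write $v=v(\theta)$, $\hat v=\hat v(\theta)$, $\Lambda=e^\delta$, and $\Lambda_0=e^{\delta_0}$. We may assume $\Lambda>1$. Let $E$ be the right side of (4). Applying Proposition 2.1 to both terms on the left side gives

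$$E\ge2R+\frac{(\Lambda-1)^2}{\Lambda}.\tag{7}$$

By the definition of $d$, all four arguments in the next expression lie in $K_H$. Using (3) for both models, we obtain

$$0\le\langle\Lambda v-\hat v,\ \Lambda_0v^0-\hat v^0\rangle+\langle\Lambda\hat v-v,\ \Lambda_0\hat v^0-v^0\rangle=2R(\Lambda\Lambda_0+1)-(\Lambda+\Lambda_0)E.$$

Together with (7), this yields

$$\frac{(\Lambda-1)^2}{\Lambda}\le E-2R\le2R\,\frac{(\Lambda-1)(\Lambda_0-1)}{\Lambda+\Lambda_0}.$$

Cancel $\Lambda-1$ and rearrange to get $\Lambda-\Lambda_0/\Lambda\le(2R-1)(\Lambda_0-1)$. Division by $2\sqrt{\Lambda_0}$ gives (5).

For $k\ge1$ and $a\ge0$ we have both $k\sinh a\le\sinh(ka)$ and $k\sinh a\le\sinh(a+\ln k)$. Taking $k=2R-1$ and $a=\delta_0/2$ gives (6). ∎

As $\theta\downarrow0$, the constant in (5) tends to $2\nu-1$. To see how good this is, take the supremum of $\sinh(\delta-\delta_0/2)/\sinh(\delta_0/2)$ over all linear programs in $\nu-1$ variables, with the logarithmic barrier, and all pairs of centered starting points at distance $\delta_0$. Let $\Gamma(\nu,\delta_0)$ be the upper limit of this supremum as $\theta\downarrow0$. The following is proved in Appendix A.

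**Proposition 3.1** *For every integer $\nu\ge3$ and every $\delta_0>0$, we have $\nu-1\le\Gamma(\nu,\delta_0)\le2\nu-1$. For fixed $\delta_0$, $\Gamma(\nu,\delta_0)/(2\nu)\to1$ as $\nu\to\infty$.*

Algorithms do not stay exactly on the central path. For $\gamma\in(0,1]$, call a strictly feasible point of $H$ *$\gamma$-centered* if $s\succeq-\gamma\theta G'(u)$. In linear optimization this is the wide neighborhood $u_js_j\ge\gamma\theta$. The additive bound extends to such points.

**Proposition 3.2** *Let $v^0,\hat v^0$ be starting points at distance $\delta_0$, not necessarily centered. If $v$ and $\hat v$ are $\gamma$-centered points of $H$ and $\hat H$ at the same level $\theta\in(0,1]$, then $d(v,\hat v)\le\delta_0+\ln(4\nu/\gamma)$.*

**Proof:** By (4) and (3), $\langle v,\hat v\rangle/\theta\le4\nu e^{\delta_0}$. Apply Lemma 2.1(iv) to $G$ at $u$ and to $G_*$ at $-G'(u)$:

$$\hat u\preceq(-G'(u)^T\hat u)\,u\preceq\frac{s^T\hat u}{\gamma\theta}\,u,\qquad \hat s\preceq(\hat s^Tu)(-G'(u))\preceq\frac{\hat s^Tu}{\gamma\theta}\,s.$$

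Thus $\hat v\preceq(4\nu e^{\delta_0}/\gamma)v$. The same holds with $v$ and $\hat v$ exchanged. ∎

**Remark 3.1 The Embedding is Essential.** No instance-independent bound holds for the ordinary infeasible central path, on which the residuals of $P$ and $D$ are $\theta$ times their initial values and $x_jz_j=\theta$. Consider $\min\{0:x_1+x_2=M,\ x\ge0\}$. On that path $1/x_2-1/x_1=z_2^0-z_1^0$. From $z^0=(1,1)$ the limit has $x_2=M/2$, while from $z^0=(1,1+\epsilon)$ it has $x_2\le1/\epsilon$. The ratio is unbounded in $M$ for every fixed $\epsilon>0$.

**Remark 3.2 Restart Errors do not Compound.** The map $S_\theta(v^0):=v(\theta)/\sqrt\theta$ takes centered starting points to centered starting points. Lemma 3.1 and uniqueness of the path give $S_{\theta'}\circ S_\theta=S_{\theta\theta'}$. Suppose that a method repeatedly perturbs its iterate and rebuilds the model, producing centered points $w^0,\dots,w^N$ with $d(w^k,S_{\theta_k}(w^{k-1}))\le\epsilon_k$. Comparing the successive points $S_{\theta_{k+1}\cdots\theta_N}(w^k)$ by (6) gives

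$$d\big(w^N,\ S_{\theta_1\cdots\theta_N}(w^0)\big)\le2\nu\sum_{k=1}^N\epsilon_k .$$

## 4 Stopping-Rule Theory when a Duality Gap is Allowed

Theorem 3.1 controls relative changes in $\bar x$ and $\bar z$. When these are unbounded, the objective values require a separate analysis. In this section we add:

**Assumption B:** $P$ and $D$ are feasible, $A$ has full row rank, and $F'$ is semialgebraic.

The last condition holds for the standard barriers of products of orthants, second-order cones, and semidefinite cones. It implies that $C$ and the central path are semialgebraic. We use the fact that a semialgebraic function of $\theta>0$ is continuous and monotone near $0$ and, if positive, is asymptotic to $a\theta^e$ with $a>0$ and $e$ rational [2]. Unmarked norms are Euclidean.

Fix a centered starting point, and along its central path put

$$t:=\theta/\tau,\qquad\rho:=\kappa/\tau=\theta/\tau^2.$$

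The equations of $H$, (1), and (3) give

$$A\bar x=b-t\bar b,\qquad A^T\bar y+\bar z=c+t\bar c,\qquad b^T\bar y-c^T\bar x=\rho-t\bar g,\qquad\bar z=-\rho F'(\bar x),\tag{8}$$

$$t\left((z^0)^T\bar x+(x^0)^T\bar z\right)\le\nu(1+\theta)\rho.\tag{9}$$

By (8), for arbitrary $x',y',z'$,

$$
\begin{aligned}
\bar z^Tx'&=c^Tx'-b^T\bar y+t\,\bar c^Tx'-\bar y^T(Ax'-b),\\
\bar x^Tz'&=c^T\bar x-b^Ty'+t\,\bar b^Ty'+\bar x^T(A^Ty'+z'-c).
\end{aligned}\tag{10}
$$

The next lemma is close to results of [7]; we include its short proof.

**Lemma 4.1** *On $(0,1]$, the quantities $\rho$, $t\bar x$, $t\bar y$, and $t\bar z$ are bounded, and $t=O(\sqrt\theta)$. The limits*

$$p:=\lim_{\theta\downarrow0}c^T\bar x,\qquad q:=\lim_{\theta\downarrow0}b^T\bar y$$

*exist and are finite, and $q-p=\lim\rho\ge0$.*

**Proof:** Take feasible solutions $x'$ of $P$ and $(y',z')$ of $D$. Adding the identities (10) gives

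$$\rho\le c^Tx'-b^Ty'+O(t).\tag{11}$$

Since $t^2=\theta\rho\le\rho$, it follows that $\rho$ is bounded and $t=O(\sqrt\theta)$. Then (9) bounds $t\bar x$ and $t\bar z$, and (8) bounds $t\bar y$ because $A^T$ is injective.

By (10), $b^T\bar y$ is bounded above and $c^T\bar x$ is bounded below. Their difference is bounded by (8), so both are bounded. Being semialgebraic, they converge, and (8) gives $q-p=\lim\rho$. ∎

The reported dual value is thus at least the reported primal value. Their difference bounds the sensitivity of both to the starting point.

**Proposition 4.1** *Under Assumption B, let two centered starting points at distance $\delta_0$ have limits $(p,q)$ and $(\hat p,\hat q)$. Then*

$$|\hat p-p|\le2\nu\left(e^{2\nu\delta_0}-1\right)(q-p),\qquad e^{-2\nu\delta_0}(q-p)\le\hat q-\hat p\le e^{2\nu\delta_0}(q-p).$$

**Proof:** Let $Q=e^{2\nu(1+\theta)\delta_0}$. By Theorem 3.1, $\hat\rho/\rho=(\tau/\hat\tau)^2$ lies in $[Q^{-1},Q]$, which proves the second assertion.

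The same theorem places $\hat x/\hat\tau$ between $Q^{-1}\bar x$ and $Q\bar x$, and places $\theta\hat x^0/\hat\tau$ between $Q^{-1}tx^0$ and $Qtx^0$. Hence

$$h:=\frac{\hat x-\theta\hat x^0}{\hat\tau}-\frac{x-\theta x^0}{\tau}\qquad\text{satisfies}\qquad\pm h\preceq(Q-1)(\bar x+tx^0).$$

Using $\bar z^T\bar x=(\nu-1)\rho$ and (9), we get

$$|(\bar z-tz^0)^Th|\le(Q-1)(\bar z+tz^0)^T(\bar x+tx^0)\le(Q-1)\big(2\nu\rho+o(1)\big).$$

Both $(v-\theta v^0)/\tau$ and $(\hat v-\theta\hat v^0)/\hat\tau$ lie in $L$, and their $\tau$-components tend to $1$. The first identity in (2) therefore gives $(\bar z-tz^0)^Th\to(\hat p-q)-(p-q)=\hat p-p$. ∎

To describe the possible limits, call a sequence $x^k\in C$, or a sequence $(y^k,z^k)$ with $z^k\in C^*$, *tempered* if

$$(1+\|x^k\|)\,\|Ax^k-b\|\to0,\qquad\text{respectively}\qquad(1+\|y^k\|)\,\|A^Ty^k+z^k-c\|\to0 .$$

Define

$$V^+:=\inf_{\text{tempered}}\ \liminf_k c^Tx^k,\qquad V^-:=\sup_{\text{tempered}}\ \limsup_k b^Ty^k.$$

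These numbers depend on neither the starting point nor the barrier.

For a centered $v^0$ and $\lambda>0$, replacing $(x^0,z^0)$ by $(\lambda x^0,z^0/\lambda)$ gives another centered starting point. We denote its limits by $p_\lambda$ and $q_\lambda$.

**Theorem 4.1** *Under Assumption B, $\mathrm{VAL}_D\le V^-\le V^+\le\mathrm{VAL}_P$, and the following hold.*

*(a) If $V^-=V^+$, then $p=q=V^+$ for every centered starting point.*

*(b) If $V^-<V^+$, then every centered starting point satisfies $V^-<p<q<V^+$ and*

$$(q-p)(V^+-V^-)\le(V^+-q)(p-V^-).\tag{12}$$

*Moreover, each of $p_\lambda$ and $q_\lambda$ takes every value in $(V^-,V^+)$ as $\lambda$ ranges over $(0,\infty)$.*

**Proof:** Constant feasible sequences are tempered, so $\mathrm{VAL}_D\le V^-$ and $V^+\le\mathrm{VAL}_P$. The function $t(\theta)$ is positive, semialgebraic, and tends to $0$. We may therefore index the end of the path by $t$.

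**Step 1: $V^-\le p\le q\le V^+$.** Given a tempered sequence $x^k$, put

$$\epsilon_k:=\big((1+\|x^k\|)\|Ax^k-b\|+1/k\big)^{1/2},\qquad t_k:=\frac{\epsilon_k}{1+\|x^k\|}.$$

Then $t_k$, $t_k\|x^k\|$, and $\|Ax^k-b\|/t_k$ all tend to $0$. Use (10) with $x'=x^k$ and $t=t_k$. Since $t\bar y$ is bounded,

$$0\le\bar z^Tx^k=c^Tx^k-q+o(1).$$

Hence $q\le V^+$. The second identity in (10) gives $V^-\le p$ in the same way. In particular, $V^-$ and $V^+$ are finite, and (a) follows.

**Step 2: proof of (12).** A diagonal argument gives a tempered sequence with $c^Tx^k\to V^+$. With $t_k$ as in Step 1, the semialgebraic function

$$\phi(t):=\inf_{x\in C}\left\{|c^Tx-V^+|+t\|x\|+\|Ax-b\|/t\right\}$$

satisfies $\phi(t_k)\to0$. By monotonicity near $0$, $\phi(t)\to0$ as $t\downarrow0$. So there are $x_t\in C$ with

$$c^Tx_t\to V^+,\qquad\|x_t\|=o(1/t),\qquad\|Ax_t-b\|=o(t).$$

Likewise there are $y_t$ and $z_t\in C^*$ with $b^Ty_t\to V^-$, $\|y_t\|=o(1/t)$, and $\|A^Ty_t+z_t-c\|=o(t)$.

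By (10) and Lemma 4.1, $\bar z^Tx_t\to V^+-q$ and $\bar x^Tz_t\to p-V^-$. Also

$$z_t^Tx_t=c^Tx_t-b^Ty_t+(A^Ty_t+z_t-c)^Tx_t-y_t^T(Ax_t-b)\ \to\ V^+-V^-.$$

Lemma 2.1(iv), applied to $F$ at $\bar x$, gives $\rho x_t\preceq(\bar z^Tx_t)\bar x$. Taking the inner product with $z_t$ and letting $t\downarrow0$ proves (12).

**Step 3: tempered sequences from trial solutions.** The limits do not depend on $y^0$, because $v(\theta)$ does not. Take $y^0=0$, and on the path of the $\lambda$-scaled starting point put $(x',y',z'):=(\bar x,\bar y,\bar z)/(1-t\tau^0)$ for small $t$. Then $c^Tx'\to p_\lambda$ and $b^Ty'\to q_\lambda$, and (8) becomes

$$Ax'-b=\frac{t\lambda Ax^0}{1-t\tau^0},\qquad A^Ty'+z'-c=\frac{tz^0}{\lambda(1-t\tau^0)}.$$

For this starting point, (9) gives $t(z^0)^T\bar x\le2\nu\rho\lambda$ and $t(x^0)^T\bar z\le2\nu\rho/\lambda$. Since $x^0,z^0$ are interior points and $A^T$ is injective, there is a constant $M$, independent of $\lambda$, with

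$$
\begin{aligned}
\limsup_{t\downarrow0}\ (1+\|x'\|)\|Ax'-b\|&\le M\lambda^2(q_\lambda-p_\lambda),\\
\limsup_{t\downarrow0}\ (1+\|y'\|)\|A^Ty'+z'-c\|&\le M\lambda^{-2}(q_\lambda-p_\lambda).
\end{aligned}\tag{13}
$$

If $p=q$, then (13) with $\lambda=1$ provides tempered sequences on both sides, so $V^+\le p=q\le V^-$. In case (b) we therefore have $p<q$. The left side of (12) is then positive, which forces $V^-<p$ and $q<V^+$.

**Step 4: every value occurs.** By Step 1, $q_\lambda-p_\lambda\le V^+-V^-$. Let $\lambda_k\downarrow0$. By (13), choosing a sufficiently late point on the $k$th path gives a tempered sequence $x^k$ with $|c^Tx^k-p_{\lambda_k}|\le1/k$. Hence $\liminf p_{\lambda_k}\ge V^+$.

It follows that $p_\lambda,q_\lambda\to V^+$ as $\lambda\downarrow0$. The second line of (13) similarly gives $p_\lambda,q_\lambda\to V^-$ as $\lambda\to\infty$. Both functions are continuous by Proposition 4.1, and the intermediate value theorem completes the proof. ∎

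**Corollary 4.1** *Under Assumption B, every centered starting point satisfies*

$$q-p\le(3-2\sqrt2)\,(\mathrm{VAL}_P-\mathrm{VAL}_D),$$

*and equality holds for some semidefinite program with a positive duality gap. If $q>p$, then $\mathrm{VAL}_P>2q-p$ and $\mathrm{VAL}_D<2p-q$.*

**Proof:** Let $g=q-p$ and $W=V^+-V^-$. The inequality is trivial if $g=0$, so assume $0<g\le W$. The factors on the right of (12) sum to $W-g$, so $4gW\le(W-g)^2$. This gives $g\le(3-2\sqrt2)W$. Appendix B gives an instance with equality.

Each factor is also smaller than $W$, so by (12) the other exceeds $g$. This proves the last assertion. ∎

We now turn to the version of SeDuMi's stopping rule analyzed in [6]:

$$2\frac{\|b-A\bar x\|_\infty}{1+\|b\|_\infty}+2\frac{\|A^T\bar y+\bar z-c\|_\infty}{1+\|c\|_\infty}+\frac{(c^T\bar x-b^T\bar y)^+}{\max\{|c^T\bar x|,|b^T\bar y|,1\}}\le r_{\max}.\tag{14}$$

Let $\theta_{\rm stop}$ be the supremum of those $\theta\in(0,1]$ at which the central path satisfies (14).

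**Theorem 4.2** *Under Assumption B there is a rational number $\omega\in[1,2]$ such that, for every centered starting point with $(\bar b,\bar c)\neq0$,*

$$|\ln\theta_{\rm stop}|=\omega\,|\ln r_{\max}|+O(1)\qquad\text{as }r_{\max}\downarrow0.$$

*Only the $O(1)$ term depends on the starting point. We have $\omega=1$ if and only if $P$ and $D$ have optimal solutions of equal value, and $\omega=2$ if and only if $V^-<V^+$.*

**Proof:** Write $\tau(\theta)\sim a\theta^e$ with $e$ rational. By Theorem 3.1, $e$ is the same for all centered starting points. By (3) and Lemma 4.1, $\tau$ and $\theta/\tau^2$ are bounded on $(0,1]$. Hence $0\le e\le1/2$, and $t$ lies between two positive multiples of $\theta^{1-e}$ on $(0,1]$.

By (8), the first two terms of (14) sum to a positive multiple of $t$, and the third lies in $[0,|\bar g|t]$. The formula follows with $\omega=1/(1-e)$.

Now $e=1/2$ exactly when $\lim\rho>0$, which by Theorem 4.1 means $V^-<V^+$. If $e=0$, the trial solutions are bounded, and by (8) their limit points are feasible with zero gap. Conversely, using an optimal pair with zero gap in (11) gives $1/\tau=\rho/t=O(1)$, so $e=0$. ∎

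**Remark 4.1 Iterations per Digit.** An idealized method that follows the path and multiplies $\theta$ by $\beta<1$ at each iteration stops after $\omega|\ln r_{\max}|/|\ln\beta|+O(1)$ iterations. The estimate in [6] corresponds to $\omega=1$. The cost per digit doubles exactly on those instances where the answer depends on the starting point.

**Remark 4.2 The Sign of the Gap.** Rule (14) ignores a negative gap. In case (b), a suitable starting point therefore makes it accept, as $r_{\max}\downarrow0$, primal values converging to any prescribed number in $(V^-,V^+)$. If the positive part in (14) is replaced by an absolute value, the left side tends to zero exactly in case (a). This excludes answers that depend on the starting point, but the answer can still differ from $\mathrm{VAL}_P$; see Appendix B.

## 5 Conclusions and Open Questions

The measure $R^H_\varepsilon$ bounds the sensitivity of the central path to a centered starting point on every instance. Under Assumption B, the choice of centered starting point cannot change the exponent in the stopping law, and it can change the limiting objective values exactly when the limiting trial gap is negative.

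Three questions remain. What is the exact value of $\Gamma(\nu,\delta_0)$ for fixed $\nu$? What replaces Theorem 4.1 when $P$ or $D$ is weakly infeasible, so that $V^\pm$ may be infinite? Finally, our results compare paths at equal values of $\theta$. How much can the starting point change the average reduction factor $\beta$ achieved by a practical long-step method?

## Appendix A: On the Sharpness of Theorem 3.1

**Proof of Proposition 3.1:** The upper bound is Theorem 3.1. For the lower bounds, we first construct four points that satisfy (3) and (4), and then fit a linear program to them.

**The points.** Let $\Lambda_0=e^{\delta_0}$ and $\sigma=\sqrt\theta$. For parameters $r>1$ and $m,\eta>0$, define the following vectors in $\mathbb R^\nu$, whose last coordinate is $\tau$:

$$
\begin{aligned}
u^0&=(1,\dots,1), & u&=(m\Lambda_0,\ mr,\ \sigma e^{-\eta/2},\ \sigma,\dots,\sigma),\\
\hat u^0&=(\Lambda_0,\ \Lambda_0^{-1},\ 1,\dots,1), & \hat u&=(m\Lambda_0r,\ m,\ \sigma e^{\eta/2},\ \sigma,\dots,\sigma).
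\end{aligned}
$$

Set $s^0=1/u^0$, $\hat s^0=1/\hat u^0$, $s=\theta/u$, and $\hat s=\theta/\hat u$ componentwise. Then $d(v^0,\hat v^0)=\delta_0$ and $d(v,\hat v)=\max\{\ln r,\eta\}$.

The vector $\hat u/\hat u^0$ is obtained from $u/u^0$ by exchanging the first two entries and changing the sign of $\eta$. Equation (3) is therefore the same for both models. Equations (3) and (4) read

$$m(\Lambda_0+r)=\nu+O(\sigma),\qquad r+\frac1r+\cosh\eta+\nu-3=m(1+\Lambda_0r)+O(\sigma),$$

where the $O(\sigma)$ terms are smooth in $(m,\eta,\sigma)$ and vanish at $\sigma=0$. At $\sigma=0$ they reduce to $m=\nu/(\Lambda_0+r)$ and

$$\cosh\eta-1=\psi(r):=\nu\,\frac{(r-1)(\Lambda_0-1)}{r+\Lambda_0}-\frac{(r-1)^2}{r}.$$

If $\psi(r)>0$, there is a solution with $\eta>0$. The Jacobian in $(m,\eta)$ is triangular, with diagonal entries $\Lambda_0+r$ and $\sinh\eta$. By the implicit function theorem, the solution continues to all small $\sigma>0$.

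**The linear program.** By (3) and (4), the form $\langle\cdot,\cdot\rangle$ vanishes on the span of $v-\theta v^0$ and $\hat v-\theta\hat v^0$. For small $\sigma$, both vectors have positive $\tau$-component. Rescale them to $(x',1,z',\kappa')$ and $(x'',1,z'',\kappa'')$. The vanishing of the form gives

$$\kappa'=-(z')^Tx',\qquad\kappa''=-(z'')^Tx'',\qquad(z''-z')^T(x''-x')=0.$$

Take $A:=(z''-z')^T$, $b:=Ax'=Ax''$, and $c:=z'$. The two vectors then lie in $L$, with $y=0$ and $y=-1$ respectively. By Lemma 3.1, $v$ and $\hat v$ are the central points at level $\theta$ for this linear program.

**The bounds.** We have $\psi(r)>0$ for $1<r<r_*$, where $r_*>1$ solves $r_*-\Lambda_0/r_*=(\nu-1)(\Lambda_0-1)$. Equivalently,

$$\sinh(\ln r_*-\delta_0/2)=(\nu-1)\sinh(\delta_0/2).$$

Since $\delta\ge\ln r$, letting $r\uparrow r_*$ proves $\Gamma\ge\nu-1$.

Next take $r=\sqrt\nu$ and let $\nu\to\infty$. Then $\psi(r)\sim\nu(\Lambda_0-1)$, so the solution at $\sigma=0$ has $e^\eta\sim2\nu(\Lambda_0-1)$. Thus $\sinh(\eta-\delta_0/2)\sim2\nu\sinh(\delta_0/2)$. Since $\delta\ge\eta$, this proves $\Gamma/(2\nu)\to1$. ∎

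## Appendix B: Two Problems with a Duality Gap

**Equality in Corollary 4.1.** We use a form of Ramana's example [13]; see also [19]. Let $C=S^2_+\times\mathbb R_+$ with the standard barrier, and consider

$$\min\{\xi:\ X_{11}=0,\ 2X_{12}+\xi=1,\ X\succeq0,\ \xi\ge0\}.$$

The dual maximizes $y_2$ subject to

$$Z=\begin{pmatrix}-y_1&-y_2\\-y_2&0\end{pmatrix}\succeq0,\qquad\zeta=1-y_2\ge0.$$

Hence $\mathrm{VAL}_P=1$ and $\mathrm{VAL}_D=0$. Start from $x^0=\lambda(I,1)$, $z^0=\lambda^{-1}(I,1)$, $y^0=0$, and $\tau^0=\kappa^0=1$. By (8), $\bar X_{11}=t\lambda$ and $\bar Z_{22}=t/\lambda$, while

$$\bar\xi\to p,\qquad\bar X_{12}\to(1-p)/2,\qquad\bar\zeta\to1-q,\qquad\bar Z_{12}\to-q.$$

The centrality equations $\bar\xi\bar\zeta=\rho$ and $(\bar X\bar Z)_{12}=0$ yield

$$p(1-q)=q-p,\qquad2\lambda^2q=1-p.$$

For $\lambda^2=1/2$, the solution with $p\ge0$ is $p=\sqrt2-1$ and $q=2-\sqrt2$. Therefore $q-p=3-2\sqrt2$.

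**A gap that no centered starting point reveals.** Let $C=S^2_+\times S^2_+\times\mathbb R_+$, and consider

$$\min\{\xi:\ X_{11}=0,\ Y_{11}=X_{12},\ 2Y_{12}+\xi=1,\ X,Y\succeq0,\ \xi\ge0\}.$$

Feasibility forces $X_{12}=0$ and then $Y_{12}=0$, so $\mathrm{VAL}_P=1$. The point $y=0$ is dual feasible, so $V^-\ge0$. The points

$$X^k=\begin{pmatrix}k^{-3}&k^{-1}\\k^{-1}&k\end{pmatrix},\qquad Y^k=\begin{pmatrix}k^{-1}&1/2\\1/2&k\end{pmatrix},\qquad\xi^k=0$$

have size $O(k)$ and residual $k^{-3}$. They form a tempered sequence, so $V^+\le0$. By Theorem 4.1, every centered starting point reports $p=q=0$, although $\mathrm{VAL}_P=1$. A related discontinuity for regularized problems appears in [19].
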